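# Limits of Eigenvector Computation by Asynchronous Gossip with Many Communities

Claude

*Autonomous unpublished manuscript*

## Abstract

Gossip protocols based on Oja's method compute eigenvectors of the communication matrix using a number of interactions per node that is quadratic in the inverse of the relative eigengap $\rho$. We study how far this can be improved in the weighted communication model with $k=n^\kappa$ equal communities, where $0<\kappa<1$ and $1/\rho$ is superpolylogarithmic but subpolynomial in $n$.

If nodes have $n^{o(1)}$ states, and at least a suitable power of $1/\rho$, the optimal time to approximate a second eigenvector is $\rho^{-\min(2,1/\kappa)+o(1)}$. Thus the exponent $2$ can be lowered exactly when $\kappa>1/2$. For $\kappa<1/3$ the optimal time is $\Theta(\rho^{-2}\log n)$ even with memories or messages of $n^{1-3\kappa-\Omega(1)}$ bits, although $O(\rho^{-1}\log n)$ suffices without such a limit. The lower bounds are unconditional and allow arbitrary local computation.

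## 1 Introduction

In an asynchronous gossip system, a random scheduler repeatedly picks two nodes and lets them interact. The meeting probabilities form a matrix that no node sees. Its leading eigenvectors describe the structure of the network, and in particular its communities.

Mallmann-Trenn, Musco and Musco [16] showed that the nodes can compute these eigenvectors by running Oja's method on their own interactions. For two communities and relative eigengap $\rho$, their protocol uses $\tilde O(\rho^{-2})$ local rounds. They suggest that the approach should extend to more communities.

With two communities the factor $\rho^{-2}$ has a statistical explanation: a node needs that many samples to notice a bias of $\rho$. With many communities this explanation fails, since $O(\rho^{-1}\log n)$ interactions per node determine the whole partition. We ask whether nodes with limited memory can exploit this.

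**Our contributions.** We consider $k=n^\kappa$ communities of equal size. A node's partner is essentially drawn from its own community with probability $\rho$, and from the whole network otherwise. Unless we say otherwise, $\kappa$ tends to a constant in $(0,1)$ and $\log\log n\ll\log(1/\rho)\ll\log n$. As in [16], protocols may be tuned to the parameters and may run in synchronized phases.

**A lower bound for all protocols.** Theorem 3.1 covers every protocol with $s$ bits per node. For fixed $r\in(1,2]$, it shows that any constant correlation with the second eigenspace requires
$$\Omega\Big(\rho^{-r}\log\frac{n}{k^r\min(2^s,\,s\,k^{r-1})}\Big)$$
local rounds, provided the fraction exceeds a fixed power of $\rho^{-1}\log n$.

For $\kappa<1/3$ and $s\le n^{1-3\kappa-\Omega(1)}$ this is $\Omega(\rho^{-2}\log n)$, which a rounded power method attains. The same bound holds if the limit is placed on messages instead of memory.

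The theorem also covers polynomially small gaps. Suppose pairs inside a community meet twice as often as other pairs, and $k\le n^{1/500}$. Then nodes with $\sqrt n$ bits need $\Omega(k^2\log n)$ local rounds, while unrestricted nodes need only $O(k\log n)$.

**A faster protocol beyond $\sqrt n$ communities.** A protocol with $O(\log^2 n)$ states finds the community of a given node exactly, and hence an approximate second eigenvector, in $\rho^{-1/\kappa+o(1)}$ local rounds (Theorem 4.2). This beats the quadratic rate when $\kappa>1/2$.

**The optimal exponent.** Theorems 4.3 and 5.1 give the following bounds on the optimal number of local rounds. Each row assumes at least $c_1\log(1/\rho)$ bits, for a constant $c_1$.

| Bits per node | Range of $\kappa$ | Local rounds |
|---|---|---|
| $o(\log n)$ | all | $\rho^{-\min(2,1/\kappa)+o(1)}$ |
| $o(\log n)$ | $\kappa<1/2$ | $\Theta(\rho^{-2}\log n)$ |
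| $O(\sqrt{\log n})$ | $\kappa>1/2$ | $\Theta(\rho^{-1/\kappa}\log n/\log(1/\rho))$ |
| $n^{1-3\kappa-\Omega(1)}$ | $\kappa<1/3$ | $\Theta(\rho^{-2}\log n)$ |
| $n^{o(1)}$ | all | at least $\rho^{-\min(2,(1+\kappa)/(2\kappa))+o(1)}$ |
| unlimited | all | $O(\rho^{-1}\log n)$ |

For $\kappa>1/3$ and larger memories, such as $\log^2 n$ bits, our upper and lower exponents differ. We leave that case open.

**Related work.** Becchetti et al. [3] and Mallmann-Trenn et al. [16] prove upper bounds for asynchronous detection of two communities. Allen-Zhu and Li [1] prove a sample complexity lower bound for PCA. It applies to offline algorithms as well, and by Theorem 5.1 no bound of that kind can exceed $O(\rho^{-1}\log n)$ local rounds on our instances.

In the centralized stochastic block model, average degree $\rho^{-2}$ is the Kesten–Stigum threshold. Decelle et al. [8] conjectured that it is the limit of efficient recovery, while exhaustive search goes below it when there are many communities [2, 6]. The closest work to ours is by Chin, Mossel, Sohn and Wein [7]. They give low-degree evidence for this threshold when $k\ll\sqrt n$, and cross it with non-backtracking walks when $k\gg\sqrt n$. Up to lower order factors, their new threshold is degree $\rho^{-1/\kappa}$. Carpentier, Giraud and Verzelen [5] prove a corresponding low-degree lower bound.

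The exponent $\min(2,1/\kappa)$ therefore comes from [5, 7], where hardness is proved for low-degree polynomials. We prove it for all gossip protocols with $n^{o(1)}$ states, and attain it within that class.

Our potential function is related to those used for reconstruction on trees from noisy leaves or with small messages [13, 14]. To handle states long enough to identify a node, we adapt the minimax proof of the dense model theorem [10, 17]. Our first protocol is a version of the noisy power method [11].

## 2 Preliminaries

### 2.1 Notation

The node set $V$ has size $n$ and is partitioned into $V_1,\dots,V_k$, each of size $m=n/k\ge2$. Let $\mathbf P$ be the projection that averages a vector within each community. Let $\mathbf J=\mathbf 1\mathbf 1^T/n$ and $\boldsymbol\Pi=\mathbf P-\mathbf J$. The norm $\|\cdot\|$ is Euclidean.

For a measure $\mu$ and a map $g$, we write $g\mu$ for the image measure. For a real function $\psi$, we write $\mu(\psi)$ for its integral. Inequalities between vectors are entrywise, and a scalar added to a vector is added to each entry.

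We use the following consequence of Bernstein's inequality. Let $Y$ be hypergeometric [12], or a sum of independent or negatively associated indicators [9]. For $0<\gamma\le1$ and $z\ge0$,
$$\mathbb P\big[\,|Y-\mathbb EY|\ge\gamma\,\mathbb EY+z\,\big]\le2e^{-\gamma z/3}.\tag{1}$$

### 2.2 Computational model

We use the weighted model of [16] with $k$ communities.

**Definition 2.1 (Weighted communication model).** A pair of distinct nodes has weight $p$ if they share a community, and weight $q<p$ otherwise. In each round the scheduler independently picks one pair with probability proportional to its weight, and orders it at random. A run of $T$ rounds takes $L=2T/n$ *local rounds*.

Set
$$\rho=\frac{p-q}{p+(k-1)q},\qquad \mathbf K=\rho\mathbf P+(1-\rho)\mathbf J=\mathbf J+\rho\boldsymbol\Pi,\qquad \iota=\mathbf K_{u,u}.$$
We always assume $k\ge2$ and $\rho\le1/2$, so $1/(2n)\le\mathbf K_{u,v}\le1/m$. The ordered pair $(u,v)$, with $u\ne v$, is picked with probability
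$$\frac{\mathbf K_{u,v}}{n(1-\iota)}.\tag{2}$$
The communication matrix of [16] is $\mathbf D+\mathbf W=\frac2n(\mathbf I+\mathbf A)$, where $\mathbf A=(\mathbf K-\iota\mathbf I)/(1-\iota)$. Its top eigenvector is $\mathbf 1$ and its second eigenspace is the range of $\boldsymbol\Pi$. The gap below that eigenspace is $\Theta(\rho)$ times the top eigenvalue.

**Definition 2.2 (Protocol).** An *$s$-bit protocol*, with $s\ge1$, consists of:

- a state set $\Sigma$ with $|\Sigma|\le2^s$, and an initial state for each node;
- a map $\sigma_t:\Sigma^2\to\Sigma^2$ for each round $t$, applied to the states of the scheduled pair;
- an output map $\omega:\Sigma\to\mathbb R$.

The initial states and the maps may be random, independently of the partition and the scheduler. The partition is uniformly random. The output $\hat{\mathbf v}\in\mathbb R^n$ is obtained by applying $\omega$ to the final states.

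This allows a global clock, shared and private coins, a leader, and identifiers if they fit in $s$ bits. If the initial states are i.i.d., a random partition is equivalent to any fixed one.

**Remark 2.3 (Short messages).** Suppose nodes have unlimited memory but exchange at most $B$ bits per meeting, and $L\le n$. With high probability each node has $O(L+\log n)$ meetings. Once all coins are fixed, its state is determined by its identifier and by the times and transcripts of its meetings. So the protocol can be simulated with $s=O((L+\log n)(B+\log n))$.

### 2.3 Distributed eigenvector problem

**Definition 2.4.** A protocol *computes a second eigenvector* if, with probability at least $0.99$, its output is nonzero and $\|\boldsymbol\Pi\hat{\mathbf v}\|^2\ge0.99\|\hat{\mathbf v}\|^2$. Let $L^*(s)$ be the least number of local rounds in which an $s$-bit protocol does so.

We do not require normalization. For $k\ge100$, the indicator of any one community is a valid output.

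Section 4 uses the following regime. Sections 3 and 5 do not need it.

**Assumption 2.5.** As $n\to\infty$, $\kappa=\ln k/\ln n$ converges to a limit in $(0,1)$, and $\ln\ln n\ll\ln(1/\rho)\ll\ln n$. Conditions such as $\kappa<1/2$ refer to the limit.

## 3 Lower bound for bounded memory

**Theorem 3.1 (Lower bound).** *For every $r_0>1$ there is $c>0$ such that the following holds for all large $n$. Let $r\in[r_0,2]$, and put*
$$\beta=\min(2^s,\,s\,k^{r-1}),\qquad \Xi=\frac{n}{k^r\beta}.$$
*Suppose $\Xi\ge(\ln n/\rho)^{200}$, and run any $s$-bit protocol for $L\le c\rho^{-r}\ln\Xi$ local rounds. With probability at least $1-1/n$, for every community $V_a$ and every $z\in\mathbb R$,*
$$\left|\frac{|\{u\in V_a:\hat v_u>z\}|}{m}-\frac{|\{u\in V:\hat v_u>z\}|}{n}\right|\le\Xi^{-1/100},\tag{3}$$
*and consequently $\|\boldsymbol\Pi\hat{\mathbf v}\|^2\le32\,\Xi^{-1/100}\|\hat{\mathbf v}\|^2$.*

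We compare the distribution of states in a community with that in the whole network, using a divergence of order $r$. A single marked node contributes about $k^r/n$ to this divergence. Interactions increase it at relative rate $O(\rho^r)$.

If nodes hold identifiers, the divergence between full states is large from the start. We therefore measure it only through coarse tests that the rest of the protocol could apply. A dense model lemma then lets us analyze a meeting as though the full divergence were small.

In this section and Appendices A and B, implicit constants depend only on $r_0$. We condition on the randomness of the protocol. Set
$$\epsilon=\Xi^{-1/22},\quad \eta=\epsilon^6k^{1-r},\quad Q=\lfloor\epsilon^{-2}\rfloor,\quad R=\lceil\epsilon^{-3}/\eta\rceil,\quad H=\lceil\ln n\rceil.$$
Divide the run into $N$ *blocks* of $M=\lfloor\epsilon n/2\rfloor$ rounds, padding the last block with identity maps. Put $h=2M/n$. For $c\le1$, the hypotheses give
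$$\frac{\ln n}\rho\le\epsilon^{-1/9},\quad m\ge\epsilon^{-22},\quad \eta m=\epsilon^{-16}\beta,\quad R\le n,\quad \frac\epsilon2\le h\le\epsilon,\quad N\le3\epsilon^{-4/3}.\tag{4}$$

### 3.1 Divergence bounds

For nonnegative vectors $x,z$ such that $x$ vanishes wherever $z$ does, let
$$F(x\|z)=\sum_i x_i^rz_i^{1-r}.$$
For probability vectors, $\ln F/(r-1)$ is the Rényi divergence of order $r$.

The function $F$ is jointly convex and homogeneous of degree one. Hence it is subadditive,
$$F(x+x'\|z+z')\le F(x\|z)+F(x'\|z'),$$
and $F(gx\|gz)\le F(x\|z)$ for every map $g$. It is also multiplicative on product measures.

The next two lemmas are proved in Appendix A. The first is the source of the rate $\rho^r$. The second shows that additive errors of size $\eta$ are harmless.

**Lemma 3.2 (Contraction).** *Let $\bar\mu,\mu,\mu'$ be probability vectors with $F(\mu\|\bar\mu),F(\mu'\|\bar\mu)\le1+f$. Let $0\le\mu''\le\mu'$ have total mass $1-\theta$. Then*
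$$F\big(\rho\mu+(1-\rho)\bar\mu\ \big\|\ \rho\mu''+(1-\rho)\bar\mu\big)\le1+O(\rho^rf+\theta).$$

**Lemma 3.3 (Stability).** *Let $x,z$ be probability vectors on at most $Q$ points, with $x\le kz$. Suppose nonnegative vectors $\tilde x,\tilde z$ satisfy*
$$x\le(1+O(\epsilon^2))\tilde x+O(\eta),\qquad \tilde z\le(1+O(\epsilon^2))z+O(\eta/k).$$
*Then $F(x\|z)\le(1+O(\epsilon^2))F(\tilde x\|\tilde z)+\epsilon^2$.*

### 3.2 Tests and dense models

A *shape* for a block is a rooted tree whose edges are directed and labeled by distinct rounds of that block, taken up to isomorphism. By Cayley's formula, the number of shapes with $j$ edges is
$$\binom Mj(j+1)^{j-1}2^j\le(ehn)^j.\tag{5}$$
Number the vertices of each shape $\tau$ from $0$ to $j$, with root $0$. Let $\tau(y_0,\dots,y_j)$ be the final state of the root when the vertices start in these states and only the meetings of $\tau$ occur.

A *test* is a map $g:\Sigma\to\{1,\dots,Q\}$. Its level sets are its *cells*. For a given block, we derive two kinds of tests from $g$.

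- A *section* of $g$ is obtained from $g\circ\tau$, where $\tau$ has at most $H$ edges, by fixing all arguments but one. In particular, $g$ is a section of itself. Let $\mathcal G(g)$ be the set of indicator functions of cells of sections.
- A *counting test* is specified by $\psi_1,\dots,\psi_R\in\mathcal G(g)$. Let $Z=\sum_i\psi_i$. The cells are $\{Z=0\}$ and the level sets of $\lfloor\log_{1+\epsilon}Z\rfloor$. By (4), there are at most $Q$ cells.

We define families of tests backwards in time. Let $\mathcal T_N$ consist of the two-cell tests that decide whether $\omega(y)>z$, for $z\in\mathbb R$. Let $\mathcal T_t$ consist of all sections and counting tests derived from members of $\mathcal T_{t+1}$, using the shapes of block $t+1$. These families do not depend on the partition or the schedule.

**Lemma 3.4.** *For all $t$, $\ln|\mathcal T_t|\le\epsilon^{-13}\beta$.*

*Proof.* By (5), both $|\mathcal G(g)|$ and the number of sections of $g$ are at most
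$$Q(H+1)^2(ehn2^s)^H\le e^{s/\epsilon}.$$
Each test therefore produces at most $2e^{Rs/\epsilon}$ tests. Since $|\mathcal T_N|\le2^s+1$,
$$\ln|\mathcal T_t|\le s+1+N(1+Rs/\epsilon)\le\epsilon^{-13}s\,k^{r-1}.$$
There are also at most $Q^{2^s}$ tests in all, which gives $\ln|\mathcal T_t|\le\epsilon^{-13}2^s$. ∎

Let $\mu_a^t$ and $\bar\mu^t$ be the empirical distributions of states in $V_a$ and in $V$ after $t$ blocks. Note that $\mu_a^t\le k\bar\mu^t$. Our potential is
$$f_t=\max_a\ \max_{g\in\mathcal T_t}\ F(g\mu_a^t\|g\bar\mu^t)-1.$$

**Lemma 3.5 (Dense model).** *Fix the partition and the states after $t$ blocks, and let $g\in\mathcal T_{t+1}$. For each $a$ there is a probability measure $\tilde\mu_a$ on $\Sigma$ such that $F(\tilde\mu_a\|\bar\mu^t)\le1+f_t$ and*
$$\mu_a^t(\psi)\le(1+4\epsilon)\tilde\mu_a(\psi)+\epsilon\eta\qquad\text{for all }\psi\in\operatorname{conv}\mathcal G(g).$$

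*Proof.* Drop the superscript $t$. The measures obeying the divergence bound form a compact convex set. By the minimax theorem, it suffices to find a suitable measure for each $\psi$ separately.

Write $\psi$ as the mean of a distribution on $\mathcal G(g)$, and let $Z$ be the sum of $R$ independent samples from it. By (1), at any fixed state the inequality
$$|Z/R-\psi|\le\epsilon\psi+\epsilon\eta/4$$
fails with probability at most $2e^{-1/(12\epsilon)}<1/n$. The support of $\bar\mu$ has at most $n$ states, so some choice of $Z$ satisfies it on the whole support.

Let $g'\in\mathcal T_t$ be the counting test of this $Z$. Obtain $\tilde\mu$ by rescaling $\bar\mu$ on each cell of $g'$, so that the cell receives its $\mu_a$-mass. Then
$$F(\tilde\mu\|\bar\mu)=F(g'\mu_a\|g'\bar\mu)\le1+f_t.$$
Within a cell, $Z$ varies by a factor of at most $1+\epsilon$, so $\mu_a(Z)\le(1+\epsilon)\tilde\mu(Z)$. It follows that
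$$(1-\epsilon)\mu_a(\psi)-\epsilon\eta/4\le(1+\epsilon)\big((1+\epsilon)\tilde\mu(\psi)+\epsilon\eta/4\big),$$
which implies the claim. ∎

### 3.3 Growth of the potential

Appendix B proves the following two facts about one block. Both are conditional on the partition and on the states at the start of the block.

**Lemma 3.6 (Expected effect).** *Suppose $f_t\le1$. For each $a$ and each $g\in\mathcal T_{t+1}$, there are nonnegative vectors $\tilde x,\tilde z$ with*
$$\mathbb E[g\mu_a^{t+1}]\le\tilde x+O(\eta),\qquad \tilde z\le\mathbb E[g\bar\mu^{t+1}]+O(\eta/k),$$
$$F(\tilde x\|\tilde z)\le1+f_t+O(h\rho^rf_t+\epsilon^2).$$

**Lemma 3.7 (Concentration).** *There is an event $\mathcal E$ of probability at least $1-n^{-9}$ with the following property. For any $U\subseteq V$ and $S\subseteq\Sigma$, let $Y$ count the nodes of $U$ that end the block with a state in $S$. Then*
$$\mathbb P\big[\mathcal E\text{ and }|Y-\mathbb EY|>2\epsilon^2\,\mathbb EY+2\eta m\big]\le2e^{-3\epsilon^{-13}\beta}.$$

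*Proof of Theorem 3.1.* The partition is uniform and independent of the initial states. So the number of members of $V_a$ that start in a given cell is hypergeometric. By (1), (4) and Lemma 3.4, with probability at least $1-n^{-2}$,
$$g\mu_a^0\le(1+\epsilon^2)g\bar\mu^0+\eta\qquad\text{for all $a$ and all }g\in\mathcal T_0.$$
Lemma 3.3 then gives $f_0=O(\epsilon^2)$.

In block $t+1$, apply Lemma 3.7 to every cell of every test in $\mathcal T_{t+1}$, with $U=V$ and with each $U=V_a$. By Lemma 3.4, all these estimates hold in all blocks with probability at least $1-n^{-2}$. After division by $|U|$, their additive errors are $2\eta/k$ and $2\eta$ respectively. Lemmas 3.6 and 3.3 now give a constant $C$ such that
$$f_{t+1}\le(1+Ch\rho^r)f_t+C\epsilon^2\qquad\text{whenever }f_t\le1.$$
Choose $c$ with $22Cc\le1/7$. By induction, for all $t\le N$,
$$f_t\le O\big((N+1)\epsilon^2\big)e^{C\rho^r(L+1)}\le O(\epsilon^{2/3-1/7})\le\sqrt\epsilon.$$

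Rényi divergence of order $r>1$ dominates relative entropy. By Pinsker's inequality, the left side of (3) is therefore $O(\epsilon^{1/4})$. For large $n$ this is at most $\delta:=\Xi^{-1/100}$.

For the last claim, put $S_a^2=(\mu_a^N+\bar\mu^N)(\omega^2)$. Integrating (3), and using Markov's inequality in the tails, gives
$$|\mu_a^N(\omega)-\bar\mu^N(\omega)|\le\int_{\mathbb R}\min(\delta,S_a^2/z^2)\,dz=4\sqrt\delta\,S_a.$$
Hence $\|\boldsymbol\Pi\hat{\mathbf v}\|^2\le16\delta m\sum_aS_a^2=32\delta\|\hat{\mathbf v}\|^2$. ∎

## 4 Distributed eigenvector computation

Both protocols in this section run in phases of $\gg n\log n$ rounds, with a local update after each phase. With high probability every node interacts in every phase. A node can therefore store the parity of the phase and carry out the update at its next interaction. With one extra phase at the end, this fits Definition 2.2.

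### 4.1 A rounded power method

Fix a small constant $\gamma>0$. A phase has $M=\lceil n/(\gamma\rho^2)\rceil$ rounds, and we put $h=2M/n$. Given a stored vector $\mathbf w$, each node adds up the entries of its partners during a phase and forms
$$(\tilde{\mathbf K}\mathbf w)_u=\iota w_u+\frac{1-\iota}{h}\sum_{\text{meetings }\{u,v\}}w_v.$$
By (2), this is an unbiased estimate of $\mathbf K\mathbf w$. Let $[\,\cdot\,]$ denote independent unbiased rounding of each entry to an adjacent multiple of $\rho$.

> **Algorithm 1: Rounded Power Method**
>
> **Initialization:** each node picks $x_u\in\{-1,1\}$ uniformly.
>
> 1. Repeat $\ell=\lfloor\log_4m\rfloor$ times:
>    - run a phase and set $\mathbf y:=[\mathbf x-\tilde{\mathbf K}\mathbf x]$;
>    - run a phase and set $\mathbf x:=\big[\frac{2}{\rho(1-\rho)}\tilde{\mathbf K}\mathbf y\big]$.
> 2. Output $\mathbf x$.

Since $\mathbf K(\mathbf I-\mathbf K)=\rho(1-\rho)\boldsymbol\Pi$, an iteration applies $2\boldsymbol\Pi$ in expectation. No global orthogonalization is needed. Appendix C proves the following.

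**Theorem 4.1.** *There is a constant $c_1$ such that, under Assumption 2.5, Algorithm 1 computes a second eigenvector in $O(\rho^{-2}\log n)$ local rounds with $c_1\ln(1/\rho)$ bits per node.*

### 4.2 Seeded spreading

A rumor that spreads for $\ell$ phases, each of $h$ local rounds, reaches about $h^\ell$ nodes. About $(\rho h)^\ell$ of them lie in the community of its source. If $\rho^{-\ell}\ll k$, it reaches a constant fraction of that community while it is still rare elsewhere.

Set $\ell=\lfloor\ln k/\ln(1/\rho)\rfloor-2$. For a phase of $M$ rounds, write $h=2M/(n(1-\iota))$ and $\Gamma=1+\rho h$. Choose the least $M$ for which $\Gamma^\ell\ge m/100$.

> **Algorithm 2: Seeded Spreading**
>
> **Initialization:** one given node is a seed, or each node independently becomes a seed with probability $(\ln n)/n$. Seeds are marked.
>
> 1. Run $\ell$ phases of $M$ rounds. At the end of each phase, mark every node that met a marked node during it.
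> 2. For $\lceil n\ln^2n/\rho\rceil$ further rounds, each node counts its meetings with marked nodes.
> 3. Output $1$ if the count reaches $\ln^2n/100$, and $0$ otherwise.

Appendix D proves the following.

**Theorem 4.2.** *Under Assumption 2.5, with probability $1-o(1)$, Algorithm 2 outputs exactly the indicator of the union of the seeded communities, and $\|\boldsymbol\Pi\hat{\mathbf v}\|^2=(1-o(1))\|\hat{\mathbf v}\|^2>0$. It uses $O(\log^2n)$ states and*
$$O\Big(\rho^{-1/\kappa}\frac{\log n}{\log(1/\rho)}\Big)\cdot\exp\Big(O\Big(\frac{\log^2(1/\rho)}{\log n}\Big)\Big)=\rho^{-1/\kappa+o(1)}$$
*local rounds.*

### 4.3 The optimal number of local rounds

**Theorem 4.3.** *Suppose Assumption 2.5 holds and $s\ge c_1\ln(1/\rho)$.*

1. *If $s=o(\log n)$, then $L^*(s)=\rho^{-\min(2,1/\kappa)+o(1)}$.*
2. *If $\kappa<1/2$ and $s=o(\log n)$, or if $\kappa<1/3$ and $s\le n^{1-3\kappa-\Omega(1)}$, then $L^*(s)=\Theta(\rho^{-2}\log n)$.*
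3. *If $\kappa>1/2$ and $s=O(\sqrt{\log n})$, then $L^*(s)=\Theta(\rho^{-1/\kappa}\log n/\log(1/\rho))$.*
4. *If $s=n^{o(1)}$, then $L^*(s)\ge\rho^{-\min(2,(1+\kappa)/(2\kappa))+o(1)}$.*

*Proof.* The upper bounds follow from Theorems 4.1 and 4.2. In part 3, note that the hypotheses force $\ln(1/\rho)=O(\sqrt{\ln n})$.

For the lower bounds we apply Theorem 3.1. In part 2, take $r=2$. In parts 1 and 4, take any fixed $r>1$ below the limit of the stated exponent. In each case $\Xi=n^{\Omega(1)}$, while $\ln n/\rho=n^{o(1)}$.

In part 3, define $r$ by $\ln(n/k^r)=C\ln n/\ln(1/\rho)$, for a large constant $C$. Then $r=1/\kappa-o(1)$ and $\rho^{-r}=e^{-C/\kappa}\rho^{-1/\kappa}$. Both $s$ and $\ln(\ln n/\rho)$ are $O(\ln n/\ln(1/\rho))$. So for $C$ large enough,
$$\ln\Xi\ge\tfrac12\ln(n/k^r)\ge200\ln(\ln n/\rho),$$
and Theorem 3.1 gives the claim. ∎

## 5 Unlimited memory

The lower bounds are not caused by a shortage of samples. The following is the usual maximum likelihood argument, as in [6], followed by flooding.

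**Theorem 5.1.** *If $p\ge2q$, nodes with identifiers and unlimited memory can recover all communities exactly, with probability $1-o(1)$, in $O(\rho^{-1}\log n)$ local rounds.*

*Proof.* The nodes record their meetings for $T=\lceil75n\ln n/\rho\rceil$ rounds and then flood the records. A record known to $i$ nodes reaches a new node in a given round with probability at least $i(n-i)/n^2$. So all records reach all nodes in $O(n\log n)$ rounds with high probability. Each node then selects the partition into $k$ equal parts that contains the most recorded meetings inside its parts.

Consider a wrong partition. Give the name $a$ to a part if it contains more than half of $V_a$, and name the remaining parts arbitrarily. Suppose $j\ge1$ nodes receive the wrong name. There are at most $n^{2j}$ such partitions.

Each wrongly named node is separated from at least $m/2$ members of its community. So the partition splits $d\ge jm/4$ pairs of weight $p$, and it joins the same number of pairs of weight $q$. Let $w_p$ and $w_q$ be the probabilities of scheduling a given pair of each type. Then $w_p\ge2\rho/(nm)$ and $w_q\le w_p/2$. By the exponential moment method, the wrong partition ties or beats the true one with probability at most
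$$\big(1-d(\sqrt{w_p}-\sqrt{w_q})^2\big)^T\le e^{-Tdw_p/12}\le n^{-3j}.$$
Summing over $j$ finishes the proof. ∎

For $p=2q$ we have $\rho=1/(k+1)$. If $k\le n^{1/500}$ and $s\le\sqrt n$, Theorem 3.1 applies with $r=2$. This gives the separation between $\Omega(k^2\log n)$ and $O(k\log n)$ stated in the introduction.

## A Divergence proofs

*Proof of Lemma 3.2.* Let $\Phi(t)=(1+t)^r-1-rt$ and $\phi(t)=\min(t^2,|t|^r)$. On $[-1,\infty)$ these agree up to factors depending only on $r_0$. Writing $|x|$ for total mass, we have
$$F(x\|z)=\sum_iz_i\Phi(x_i/z_i-1)+r|x|-(r-1)|z|.\tag{6}$$

Write $\mu_i=(1+\alpha_i)\bar\mu_i$ and $\mu_i''=(1+\alpha_i')\bar\mu_i$. By (6), $\sum_i\bar\mu_i\phi(\alpha_i)=O(f)$, and the analogous bound holds for $\mu'$. The slope of $\phi$ is at least $-2$ on $[-1,\infty)$. Removing mass $\theta$ from $\mu'$ therefore gives
$$\sum_i\bar\mu_i\phi(\alpha_i')\le O(f)+2\theta.$$

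Let $x,z$ be the two mixtures in the lemma. Then $z_i=w_i\bar\mu_i$ with $w_i=1+\rho\alpha_i'\ge1/2$. For $w\ge1/2$ we have $w\phi(t/w)\le2\phi(t)$. Also $\phi(\rho t)\le\rho^r\phi(t)$. Hence
$$z_i\phi(x_i/z_i-1)\le2\rho^r\bar\mu_i\phi(\alpha_i-\alpha_i')\le8\rho^r\bar\mu_i\big(\phi(\alpha_i)+\phi(\alpha_i')\big).$$
Now apply (6) with $|x|=1$ and $|z|=1-\rho\theta$. ∎

*Proof of Lemma 3.3.* Since $x\le kz$, the points with $x_i\le\eta/\epsilon^2$ contribute at most $Qk^{r-1}\eta/\epsilon^2\le\epsilon^2$ to $F(x\|z)$.

At every other point, $\eta\le\epsilon^2x_i$ and $\eta/k\le\epsilon^2z_i$. The hypotheses then give $x_i\le(1+O(\epsilon^2))\tilde x_i$ and $\tilde z_i\le(1+O(\epsilon^2))z_i$. Summing over these points proves the lemma. ∎

## B Analysis of one block

### B.1 Components

The meetings of a block form a multigraph on $V$. A *placement* of a shape at $u$ is an injective map of its vertices into $V$ that sends the root to $u$. The matrix $\mathbf K$ is symmetric and stochastic. So by (2), the expected number of placements at $u$ of a given $j$-edge shape whose meetings all occur is at most $(2/n)^j$.

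The expected number of further rounds whose pair lies inside a given set of $j+1$ nodes is at most $h(j+1)^2/m$. By (5), the probability that $u$ lies in a connected subgraph with $j+1$ nodes and $j+i$ edges is therefore at most
$$(2eh)^j\big(h(j+1)^2/m\big)^i.$$
Summing first over $j$ with $i=1$, and then over $i+j=H$, gives
$$\mathbb P[\text{the component of $u$ is not a tree}]=O(1/m),\tag{7}$$
$$\mathbb P[\text{the component of $u$ has more than $H$ edges}]\le(H+1)(2eh)^H\le n^{-10}.\tag{8}$$

### B.2 Proof of Lemma 3.6

Drop the index $t$. Let $y_u$ be the state of $u$ at the start of the block, and take the models $\tilde\mu_1,\dots,\tilde\mu_k$ from Lemma 3.5.

Let $x$ be the law of the value of $g$ at the final state of a uniform node of $V_a$. Let $z$ be the same law for a uniform node of $V$. These are the two expectations in the lemma.

We split both vectors according to the component of the chosen node, and we construct $\tilde x$ and $\tilde z$ as sums of corresponding parts. Components covered by (7) or (8) contribute $O(1/m)=O(\eta)$ to $x$. Their contribution to $z$ is nonnegative and can be dropped.

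**No edge.** This case has probability $\pi_0=(1-2/n)^M\le1-h+h^2$ for every node. Take $\tilde x^0=\pi_0\,g\mu_a$ and $\tilde z^0=\pi_0\,g\bar\mu$. Since $g\in\mathcal T_t$,
$$F(\tilde x^0\|\tilde z^0)\le(1-h+h^2)(1+f).\tag{9}$$

**One edge.** There are $hn$ one-edge shapes $\tau$. Let $g_{\tau,y}$ be the section $g(\tau(y,\cdot))$, and let $\nu_a=\rho\mu_a+(1-\rho)\bar\mu$. By (2), the contribution to $x$ is at most
$$\frac1{n(1-\iota)}\sum_\tau\sum_y\mu_a(y)\;g_{\tau,y}\nu_a.$$
As a function of $y$, each entry of $g_{\tau,y}\nu_a$ lies in $\operatorname{conv}\mathcal G(g)$. By Lemma 3.5, the contribution is at most $\tilde x^1+O(\eta)$, where
$$\tilde x^1=\frac{1+5\epsilon}{n^2}\sum_\tau\sum_{u\in V}\lambda_u\;g_{\tau,y_u}\nu_a,\qquad \lambda_u=\frac{\tilde\mu_a(y_u)}{\bar\mu(y_u)}.$$
Note that $\frac1n\sum_u\lambda_u^r=F(\tilde\mu_a\|\bar\mu)\le1+f$.

For $u\in V_b$, put
$$\nu^u=\rho\big(\mu_b-\tfrac1m\delta_{y_u}\big)+(1-\rho)\bar\mu,$$
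where $\delta_y$ is a point mass. Then $\sum_{v\ne u}\mathbf K_{u,v}\delta_{y_v}=\nu^u-\frac{1-\rho}n\delta_{y_u}$. The other rounds avoid two given nodes with probability at least $1-2h$. So the contribution to $z$ is at least $\tilde z^1-1/n$, where
$$\tilde z^1=\frac{1-2h}{n^2}\sum_\tau\sum_{u\in V}g_{\tau,y_u}\nu^u.$$

Every $g_{\tau,y_u}$ belongs to $\mathcal T_t$. Subadditivity, and Lemma 3.2 with $\theta=1/m$, give
$$F(\tilde x^1\|\tilde z^1)\le\frac{1+O(\epsilon)}{n^2}\sum_{\tau,u}\lambda_u^r\,F(g_{\tau,y_u}\nu_a\|g_{\tau,y_u}\nu^u)\le h(1+f)\big(1+O(\rho^rf+\epsilon)\big).\tag{10}$$

**Larger trees.** Fix a shape $\tau$ with $2\le j\le H$ edges, and write $G=g\circ\tau$. Choose a root uniformly in $V_a$, and choose each child from its parent according to $\mathbf K$, allowing repetitions. Let $\Theta$ be the joint law of the states of these $j+1$ nodes. By (2), the shape contributes at most $(2/n)^jG\Theta$ to $x$.

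Given their communities, the chosen nodes are independent and uniform within them. So $\Theta$ is a mixture of products $\mu_{a_0}\otimes\dots\otimes\mu_{a_j}$. Let $\tilde\Theta$ be the same mixture with every $\mu_b$ replaced by $\tilde\mu_b$.

Replace the factors one at a time. At each step, averaging an indicator $\mathbf 1[G=i]$ over the other coordinates gives a function in $\operatorname{conv}\mathcal G(g)$, so Lemma 3.5 applies. Since $\epsilon H=o(1)$, we obtain $G\Theta\le2G\tilde\Theta+\eta$. Define
$$\tilde x^\tau=2(2/n)^j\,G\tilde\Theta,\qquad \tilde z^\tau=(4n)^{-j}\,G\bar\mu^{\otimes(j+1)}.$$
The contribution to $x$ is then at most $\tilde x^\tau+(2/n)^j\eta$.

For the contribution to $z$, note that the meetings of any placement occur with probability at least $(2n^2)^{-j}$. All other rounds avoid its nodes with probability at least $1-h(j+1)\ge1/2$. Moreover, $j+1$ independent uniform nodes are distinct except with probability $(j+1)^2/n$. So the contribution is at least
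$$\tilde z^\tau-(4n)^{-j}(j+1)^2/n.$$
By (5), these two additive errors sum over all shapes to $O(\eta)$ and $O(1/n)$ respectively.

Convexity and multiplicativity give $F(\tilde\Theta\|\bar\mu^{\otimes(j+1)})\le(1+f)^{j+1}\le2^{j+1}$. Hence $F(\tilde x^\tau\|\tilde z^\tau)\le(C/n)^j$ for a constant $C$, and
$$\sum_\tau F(\tilde x^\tau\|\tilde z^\tau)\le\sum_{j\ge2}(Ceh)^j=O(\epsilon^2).\tag{11}$$

Finally, $1/n\le\eta/k$ by (4). Adding (9), (10) and (11) and using subadditivity proves the lemma. ∎

### B.3 Proof of Lemma 3.7

Let $\mathcal E$ be the event that every component has at most $H$ edges. By (8), $\mathbb P[\mathcal E]\ge1-n^{-9}$. Let $X$ count the same nodes as $Y$, but only in components with at most $H$ edges. Then $X=Y$ on $\mathcal E$, and $|\mathbb EX-\mathbb EY|\le n^{-9}$.

We apply the entropy method for self-bounding functions [4, 15]. Let $w(\mathcal C)\le H+1$ be the contribution of a component $\mathcal C$ to $X$. Let $X^{(i)}$ be the value of $X$ after round $i$ is resampled.

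Resampling can destroy only the component of the old pair and the components of the two new endpoints. So $X-X^{(i)}\le3(H+1)$. Averaging over the resampled pairs,
$$\sum_i\mathbb E'(X-X^{(i)})_+^2\le3\sum_{\mathcal C}\big(H+h(H+1)\big)w(\mathcal C)^2\le6(H+1)^2X.$$

Let $\Lambda=20(H+1)^2$ and $|\lambda|<1/\Lambda$. Write $\operatorname{Ent}Z=\mathbb E[Z\ln Z]-\mathbb EZ\ln\mathbb EZ$. Tensorization of entropy, together with $\operatorname{Ent}Z\le\operatorname{Cov}(Z,\ln Z)$, gives
$$\operatorname{Ent}e^{\lambda X}\le\lambda^2\sum_i\mathbb E\Big[(X-X^{(i)})_+^2\max\big(e^{\lambda X},e^{\lambda X^{(i)}}\big)\Big]\le\Lambda\lambda^2\,\mathbb E[Xe^{\lambda X}].$$
For $\Psi(\lambda)=\ln\mathbb Ee^{\lambda X}$, this says $(\Psi/\lambda)'\le\Lambda\Psi'$. Integrating from zero, in either direction, yields
$$\Psi(\lambda)\le\frac{\lambda\,\mathbb EX}{1-\Lambda\lambda}.$$
Take $\lambda=\pm\epsilon^2/\Lambda$ and apply Markov's inequality. Except with probability $2e^{-\epsilon^2\eta m/\Lambda}$,
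$$\frac{\mathbb EX}{1+\epsilon^2}-\eta m\le X\le\frac{\mathbb EX}{1-\epsilon^2}+\eta m.$$
By (4), $\epsilon^2\eta m/\Lambda\ge3\epsilon^{-13}\beta$. ∎

## C Analysis of the rounded power method

*Proof of Theorem 4.1.* The running time is $O(\ell h)=O(\rho^{-2}\log n)$. We first analyze the protocol with unbounded registers. Implicit constants in the error estimates below do not depend on $\gamma$.

**One iteration.** Write
$$\mathbf y=(\mathbf I-\mathbf K)\mathbf x+\xi,\qquad \mathbf x'=\frac2{\rho(1-\rho)}\mathbf K\mathbf y+\xi'.$$
Given the input $\mathbf w$ of its phase, each of $\xi,\xi'$ is a sum of independent centered contributions from the rounds, plus conditionally independent centered rounding errors. A round with pair $(u,v)$ adds $O(1/(h\rho))$ times $w_v$ to coordinate $u$, and symmetrically. By (2), the average of either noise vector over a set $U$ therefore has variance at most
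$$\frac{O(\gamma)}{|U|^2}\sum_{u\in U}\sum_v\mathbf A_{u,v}w_v^2+\frac{\rho^2}{|U|}.\tag{12}$$

We have $\mathbf x'=2\boldsymbol\Pi\mathbf x+\zeta$, where
$$\zeta=\frac2{1-\rho}\big(\boldsymbol\Pi\xi+\rho^{-1}\mathbf J\xi\big)+\xi'.$$
Apply (12) to single nodes, to communities, and to $V$. The matrix $\mathbf A$ is doubly stochastic, and $1/n\le\rho^2\le\gamma$. Conditionally on $\mathbf x$, we get $\mathbb E\|\mathbf y\|^2=O(\|\mathbf x\|^2+n)$ and
$$\mathbb E\zeta=0,\qquad \mathbb E\|\zeta\|^2=O(\gamma)(\|\mathbf x\|^2+n),\qquad \mathbb E\|\boldsymbol\Pi\zeta\|^2=\frac{O(\gamma)}m(\|\mathbf x\|^2+n).$$

**Accuracy.** Unrolling the recursion gives, for $1\le i\le\ell$,
$$\mathbf x_i=2^i\boldsymbol\Pi\mathbf x_0+\sum_{j=1}^{i-1}2^{i-j}\boldsymbol\Pi\zeta_j+\zeta_i.\tag{13}$$
The terms are orthogonal in mean square. Also $4^i\le m$ and $\mathbb E\|\boldsymbol\Pi\mathbf x_0\|^2=k-1$. For small $\gamma$, induction gives
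$$\mathbb E\|\mathbf x_i\|^2\le2n,\qquad \mathbb E\|\mathbf x_i-2^i\boldsymbol\Pi\mathbf x_0\|^2=O(\gamma n).$$
By Chebyshev's inequality, $\|\boldsymbol\Pi\mathbf x_0\|^2=(1+o(1))k$ with probability $1-o(1)$. In that case $\|2^\ell\boldsymbol\Pi\mathbf x_0\|^2\ge n/5$. For a small enough constant $\gamma$, Markov's inequality shows that $\mathbf x_\ell$ has the required accuracy with probability at least $0.995$.

**Memory.** By Markov's inequality, with probability $1-O(1/\ln n)$ all $2\ell$ phase inputs satisfy $\|\mathbf w\|^2\le n\ln^2n$.

Suppose an input also satisfies $\|\mathbf w\|_\infty\le\rho^{-1/2}$. Then $\sum_v\mathbf A_{u,v}w_v^2=O(\ln^2n)$ for all $u$. Each round or rounding error changes an average over $U$ by $O(1/|U|)$. By (12) and Bernstein's inequality, except with probability $n^{-10}$, all the noise averages considered above have magnitude at most $\ln^2n/\sqrt{|U|}$. Thus
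$$\|\zeta_j\|_\infty=O(\ln^2n),\qquad \|\boldsymbol\Pi\zeta_j\|_\infty=O(\ln^2n/\sqrt m).$$
With high probability $\|\boldsymbol\Pi\mathbf x_0\|_\infty\le\ln^2n/\sqrt m$ as well. By (13) and induction over the phases, all entries of $\mathbf x$ and $\mathbf y$ have magnitude $O(\ln^2n)\le\rho^{-1/2}$.

With high probability every node has at most $2h$ meetings per phase. So, with probability $1-o(1)$, every register holds a multiple of $\rho$ of magnitude $\rho^{-O(1)}$. Registers of $O(\log(1/\rho))$ bits therefore suffice. ∎

## D Analysis of seeded spreading

*Proof of Theorem 4.2.* By the choice of $M$ and $\ell$, we have $\Gamma^\ell=(1+o(1))m/100$ and
$$\ln\Gamma=\frac{1-\kappa}\kappa\ln(1/\rho)+O\Big(\frac{\ln^2(1/\rho)}{\ln n}\Big).$$
In particular, $\Gamma$ exceeds every power of $\ln n$. The total time is $O(\ell\Gamma/\rho)$, which is the stated bound. Each node stores $O(1)$ flags and a counter that stops at the threshold.

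With probability $1-o(1)$, there are between $1$ and $2\ln n$ seeds and they lie in distinct communities. Let $X_i$ be the number of marked nodes after phase $i$, and let $X_{i,b}$ be the number in $V_b$.

**The total.** We have $\mathbb E[X_{i+1}\mid\text{past}]\le(1+h)X_i\le(\Gamma/\rho)X_i$. Apply the maximal inequality for nonnegative supermartingales, and use $\rho^{-\ell}\le k\rho^2$. With probability $1-o(1)$,
$$X_i\le\rho^{-1/2}(\Gamma/\rho)^i\le k\rho^{3/2}\Gamma^i\qquad\text{for all }i\le\ell.\tag{14}$$

**Upper bounds in each community.** The increment $X_{i+1,b}-X_{i,b}$ is at most a binomial variable with mean at most $h(\rho X_{i,b}+X_i/k)$. Use (14), and apply (1) with $\gamma=\ln^{-2}n$ and $z=\ln^4n$. With high probability, for all $i$ and $b$,
$$X_{i+1,b}\le(1+\ln^{-2}n)\big(\Gamma X_{i,b}+\rho^{1/2}\Gamma^{i+1}\big)+\ln^4n.$$
Since $\ell\le\ln n$, it follows uniformly that
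$$X_{i,b}\le(X_{0,b}+o(1))\Gamma^i.\tag{15}$$

**Lower bounds in seeded communities.** An unmarked node of $V_b$ stays unmarked through a phase with probability at most $e^{-(\Gamma-1)X_{i,b}/m}$. By (15),
$$\mathbb E[X_{i+1,b}\mid\text{past}]\ge m\big(1-e^{-\Gamma X_{i,b}/m}\big)\ge\Gamma X_{i,b}\big(1-\Gamma^{i+1}/m\big).$$
Each round marks at most one new node. The indicators of becoming marked are thus occupancy indicators in a balls-and-bins experiment, and they are negatively associated [9]. So (1) applies with the same parameters as above.

We have $\prod_{i<\ell}(1-\Gamma^{i+1}/m)\ge0.99-o(1)$. Hence, with high probability, every seeded community has
$$X_{\ell,b}\ge0.9\,\Gamma^\ell\ge m/120.$$

**The final count.** Given the marks, each node's count in Step 2 is binomial. In a seeded community its mean is at least $\ln^2n/61$. In any other community $V_b$, (14) and (15) bound its mean by
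$$\frac{3\ln^2n}\rho\Big(\frac{\rho X_{\ell,b}}m+\frac{X_\ell}n\Big)=o(\ln^2n).$$
By (1) and a union bound, all nodes decide correctly with probability $1-o(1)$.

The indicator of $j$ communities satisfies $\|\boldsymbol\Pi\hat{\mathbf v}\|^2=(1-j/k)\|\hat{\mathbf v}\|^2$. Since $1\le j\le2\ln n$, the theorem follows. ∎
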